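\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\X{\mathcal{X}}
\def\HH{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution Free Symmetrization Inequalities in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,Y$ be independent identically distributed (i.i.d.) random variables in a separable Banach space, and let $K$ be a symmetric neighborhood of the origin. We bound $\P(X\pm Y\in F)$ by powers of $\P(X-Y\in K)$, in a family of inequalities whose first member is the known linear estimate. For sums and bounded $K$, the family gives a distribution free comparison whenever one exists. In Euclidean $\R^d$, where a linear estimate needs an exponentially large constant, we prove
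$$
\P(\|X+Y\|\le 1)\le 2\cdot\P(\|X-Y\|\le 1)^{c/\log(2d)}
$$
with an absolute constant $c>0$. In infinite dimensional Hilbert space the same holds with radius $1-\epsilon$ on the left and exponent $c/\log(2/\epsilon)$. With the factor $2$ fixed, both exponents have the optimal order as $d\to\infty$ and $\epsilon\to0$, respectively.
\end{abstract}

\section{Introduction}

A symmetrization inequality lets one pass from an arbitrary random variable to the difference of two independent copies of it. For small ball probabilities, the basic example is due to Siegmund-Schultze and von Weizs\"acker (2007), who needed it to study level crossings of random walks: all i.i.d. real random variables $X,Y$ satisfy
\begin{equation}\label{sw}
\P(|X+Y|\le 1)<2\cdot\P(|X-Y|\le 1).
\end{equation}
The 123 theorem of Alon and Yuster (1995) is a counterpart for differences. Dong, Li and Li (2015) extended both results to separable Banach spaces. Their main theorem has the form
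\begin{equation}\label{lin}
\P(X\pm Y\in F)\le C_\pm(F,K)\cdot\P(X-Y\in K),
\end{equation}
with constants given by covering numbers. Li and Madiman (2019) replaced these by smaller packing numbers, and allowed arbitrary abelian topological groups.

Such estimates are sharp on the line, but they lose their force as the dimension grows. If $F=K$ is the Euclidean unit ball of $\R^d$, even the best constant $C_+(F,K)$ is exponential in $d$. If $F,K$ are balls of radii $b,a$ in an infinite dimensional Hilbert space and $b>a/\sqrt2$, no finite constant works (see Section 3.3). In this note we overcome both obstacles by allowing a power on the right side of \eqref{lin}. In particular, we show that the non-strict form of \eqref{sw} holds in every Euclidean space, with the same factor $2$ and an exponent of order $1/\log d$.

Let $(\X,\|\cdot\|)$ be a nonzero real separable Banach space, and let $F,K$ be Borel subsets. A set is called \emph{$K$-separated} if no difference of two distinct elements of it lies in $K$. For an integer $s\ge1$, define
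\begin{equation}\label{Ns}
N_s(F,K):=\sup\{|B|:\ A,B\subseteq\X \text{ are $K$-separated},\ |A|=s,\ A+B\subseteq F\},
\end{equation}
with $\sup\emptyset=0$. Thus $N_1(F,K)$ is the largest size of a $K$-separated subset of $F$, and $N_s(F,K)$ is non-increasing in $s$.

\begin{theorem}\label{T1}
Suppose that $K$ is symmetric and contains the origin in its interior. Let $X,Y$ be i.i.d. $\X$-valued random variables, and put $q=\P(X-Y\in K)$. For every $s\ge1$,
\begin{align}
\P(X+Y\in F)&\le \big[N_s(F,K)\,q\big]^{1/s}+\big[\tbinom s2 q\big]^{1/2},\label{plus}\\
\P(X-Y\in F)&\le q+\big[N_s(F\setminus K,K)\,q\big]^{1/s}+\big[\tbinom s2 q\big]^{1/2}.\label{minus}
\end{align}
Conversely, if $K$ is also bounded and $N_s(F,K)=\infty$ for every $s$, then there are distributions with $\P(X+Y\in F)\ge1/2$ and $q$ arbitrarily small.
\end{theorem}

The case $s=1$ is Theorems 3.1 and 3.2 of Li and Madiman (2019) in our setting. For closed $K$ it implies the main theorem of Dong, Li and Li (2015), because each set in their coverings contains at most one point of a $K$-separated set. The gain is that $N_s$ can be finite when $N_1$ is not. For balls of radii $b$ and $a$ in infinite dimension, the covering numbers are infinite as soon as $b>a/2$. In contrast, we have the following exact threshold.

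\begin{corollary}\label{C1}
Let $\X=\ell_p$ or $L_p[0,1]$ with $1\le p<\infty$, and let $a,b>0$. There exist $C,\theta>0$ such that
$$
\P(\|X+Y\|\le b)\le C\cdot\P(\|X-Y\|\le a)^\theta
$$
for all i.i.d. $X,Y$ if and only if $b/a<\min\{1,2^{2/p-1}\}$.
\end{corollary}

In Hilbert space, the proof of Corollary \ref{C1} gives an exponent of order $1-b/a$. Our main result replaces this by the reciprocal of a logarithm. In finite dimension it also covers equal radii, and slightly more.

\begin{theorem}\label{T2}
There is an absolute constant $c>0$ with the following property. Let $\HH$ be a real separable Hilbert space of dimension $1\le d\le\infty$. Assume $0<b\le(1+d^{-1/2})a$ if $d<\infty$, and $0<b<a$ if $d=\infty$. Put
$$
D=\min\Big\{d,\frac a{a-b}\Big\}\quad\text{if } b<a,\qquad D=d\quad\text{if } b\ge a.
$$
Then all i.i.d. $\HH$-valued random variables $X,Y$ satisfy
\begin{equation}\label{main}
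\P(\|X\pm Y\|\le b)\le 2\cdot\P(\|X-Y\|\le a)^{c/\log(2D)}.
\end{equation}
Whenever $D\ge4$, the inequality for the sum fails for some distribution if the exponent is replaced by $3/\log D$.
\end{theorem}

For example, take $a=b$ and let $d\to\infty$. To conclude that the left side of \eqref{main} is small, \eqref{lin} requires $\P(\|X-Y\|\le a)$ to be exponentially small in $d$. Theorem \ref{T2} only requires it to be below a fixed power of $1/d$. The constant $c$ from our proof is very small, and we have not tried to optimize it. The proof also applies beyond Hilbert space.

\begin{corollary}\label{C2}
Let $1\le p\le2$, $a>0$ and $0<\epsilon<1$. For i.i.d. $X,Y$ in $\ell_p$ or $L_p[0,1]$,
$$
\P(\|X+Y\|\le(1-\epsilon)a)\le2\cdot\P(\|X-Y\|\le a)^{c/\log(4/\epsilon)},
$$
where $c>0$ is an absolute constant.
\end{corollary}

For uniform distributions, Theorem \ref{T2} limits the number of close pairs between two separated sets. Configurations in which all cross pairs are close were studied by Frankl and Maehara (1988) and by David, Karthik and Laekhanukit (2016). Karthik and Manurangsi (2018) used Reed--Solomon codes to construct configurations of low dimension in which many cross pairs are close. Our proof of optimality uses their construction. The new part of Theorem \ref{T2} is the upper bound.

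\section{Proof of Theorem 1}

For a probability measure $\mu$ on $\X$, write $\delta_\mu(x)=\mu(x+K)$. This function is positive on the support of $\mu$, hence $\mu$-almost everywhere. We begin with a version for measures of the Caro--Wei bound on the independence number of a graph. The proof is the usual random ordering argument; see Alon and Spencer (2016).

\begin{lemma}\label{CW}
If every $K$-separated subset of a Borel set $S$ has at most $N$ elements, then $\int_S\delta_\mu^{-1}\,d\mu\le N$.
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be independent with law $\mu$. Keep $X_n$ if $X_n\in S$ and $X_i\notin X_n+K$ for all $i<n$. The points kept are distinct and form a $K$-separated subset of $S$. Their expected number is
$\sum_{n\ge1}\int_S(1-\delta_\mu)^{n-1}d\mu=\int_S\delta_\mu^{-1}d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We prove \eqref{plus} for any independent $X,Y$ whose laws $\mu,\nu$ satisfy $\int\delta_\mu d\mu\le q$ and $\int\delta_\nu d\nu\le q$. Then \eqref{minus} follows by applying this to $X$, $-Y$ and $F\setminus K$. We may assume that $N:=N_s(F,K)$ is finite.

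For $s=1$, Lemma \ref{CW}, applied to translates of $F$, gives
$$
\P(X+Y\in F)\le\frac12\iint 1_F(x+y)\Big(\frac{\delta_\mu(x)}{\delta_\nu(y)}+\frac{\delta_\nu(y)}{\delta_\mu(x)}\Big)d\mu(x)d\nu(y)\le Nq.
$$

For $s\ge2$ we count stars, as in K\H{o}v\'ari, S\'os and Tur\'an (1954). Let $X_1,\dots,X_s$ be independent with law $\mu$, and set
$$
g(y)=\mu(F-y),\qquad t(y)=\P\big(X_i+y\in F \text{ for all } i,\ X_i-X_j\notin K\text{ for all } i\ne j\big).
$$
With $r=[\binom s2q]^{1/2}$, the union bound gives $t\ge g^s-r^2g^{s-2}$. The right side is at least $(g-r)^s$ when $g>r$. Hence, for every $y$,
\begin{equation}\label{gt}
g(y)\le t(y)^{1/s}+r.
\end{equation}
If $x_i-x_j\notin K$ for all $i\neq j$, then by \eqref{Ns} a $K$-separated subset of $\bigcap_i(F-x_i)$ has at most $N$ points. Fubini's theorem and Lemma \ref{CW} therefore give $\int t\,\delta_\nu^{-1}d\nu\le N$. By the inequalities of H\"older and Jensen,
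$$
\int t^{1/s}d\nu\le\Big(\int t\,\delta_\nu^{-1}d\nu\Big)^{1/s}\Big(\int\delta_\nu^{1/(s-1)}d\nu\Big)^{(s-1)/s}\le(Nq)^{1/s}.
$$
Integrating \eqref{gt} with respect to $\nu$ proves \eqref{plus}.

Now let $K$ be bounded, and let $A,B$ be $K$-separated sets with $n$ points each. If $\|z\|$ is large, $(A+z)\cup(B-z)$ is a $K$-separated set of $2n$ points. For $X,Y$ independent and uniform on this set,
\begin{equation}\label{double}
\P(X-Y\in K)=\frac1{2n},\qquad \P(X+Y\in F)\ge\frac{|\{(x,y)\in A\times B:x+y\in F\}|}{2n^2}.
\end{equation}
If all $N_s(F,K)$ are infinite, we can arrange $A+B\subseteq F$ for every $n$. This proves the converse.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $F,K$ be the closed balls of radii $b,a$ about the origin. We use the following case of Theorem 1.2 of Naor and Oleszkiewicz (2019), which for $p\le2$ is due to Enflo. If $U,V$ are independent finitely supported vectors in $L_p$, with independent copies $U',V'$, then
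$$
\E\|U-U'\|^p+\E\|V-V'\|^p\le\max\{2,2^{p-1}\}\,\E\|U-V\|^p.
$$
Suppose that $A,B$ are $K$-separated sets of size $s$ with $A+B\subseteq F$. Taking $U,V$ uniform on $A$ and $-B$, we get $2(1-1/s)a^p\le\max\{2,2^{p-1}\}b^p$. When $b/a<\min\{1,2^{2/p-1}\}$, this is false for large $s$. Then $N_s(F,K)<s$, and \eqref{plus} gives the inequality with $\theta=1/s$.

For the other direction, it suffices by Theorem \ref{T1} to find arbitrarily large $K$-separated sets $A,B$ with $A+B\subseteq F$, inside finite dimensional $L_p$ spaces. If $p\le2$, let $A$ and $-B$ consist of the indicators of the rows and of the columns of an $n\times n$ array. Then $\|x+y\|^p=2n-2$ on $A\times B$, while $\|x-x'\|^p=2n$ for distinct points of the same set. If $p>2$, let $n$ be even. Let $A$ consist of the coordinate functions on $\{e\in\{\pm1\}^n:\sum_ie_i=0\}$, with the uniform probability measure, and let $B$ be a disjointly supported copy of $A$. Then $\|x+y\|^p=2$, while $\|x-x'\|^p=2^{p-1}n/(n-1)>2^{p-1}$. In both cases, rescale so that $\|x+y\|=b$. If $b/a\ge\min\{1,2^{2/p-1}\}$, the rescaled sets are $K$-separated.
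\end{proof}

\section{Proof of Theorem 2}

For a bounded random vector $\xi$ in $\HH$ with an independent copy $\xi'$, put
$$
M_j(\xi)=\E\,\xi^{\otimes j},\qquad \Gamma_j(\xi)=\big(\E|\ip{\xi}{\xi'}|^j\big)^{1/j}.
$$
Tensors carry the Hilbert--Schmidt norm. For independent $\xi,\zeta$ we have
\begin{equation}\label{tensor}
\E\ip\xi\zeta^j=\ip{M_j(\xi)}{M_j(\zeta)},\qquad\text{in particular}\qquad \E\ip\xi{\xi'}^j=\|M_j(\xi)\|^2\ge0.
\end{equation}
High powers of inner products are a standard tool for bounding codes; see Welch (1974) and Alon (2009). In our problem, separation bounds a high moment of the inner product, but we need a strictly better bound on a lower moment. Section 3.1 obtains such a gain for distributions whose one dimensional marginals are all small. Section 3.2 cuts a general distribution into pieces to which this can be applied.

\subsection{Growth of moments}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. The logarithmic Sobolev inequality of Gross (1975) states that, for smooth integrable $f\ge0$,
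\begin{equation}\label{lsi}
\int f\log f\,d\gamma-\Big(\int f\,d\gamma\Big)\log\int f\,d\gamma\le\frac12\int\frac{|\nabla f|^2}{f}\,d\gamma.
\end{equation}
We need to improve its constant for densities with subgaussian marginals. Improvements under other hypotheses appear in Fathi, Indrei and Ledoux (2014) and in Brigati, Dolbeault and Simonov (2023). The proof below is a two-step variant of the F\"ollmer process approach of Eldan, Lehec and Shenfeld (2020).

\begin{lemma}\label{LS}
Let $G$ be a centered Gaussian vector in $\R^n$ with covariance $2\,\mathrm{Id}$, and let $w\ge0$ be a polynomial with $\E w(G)=1$. Put $H=\E(w\log w)(G)$ and $I=\E(|\nabla w|^2/w)(G)$. If
$$
\E w(G+u)\le\exp(\beta+|u|^2/4)\qquad\text{for all }u\in\R^n,
$$
then $H\le\frac45I+\frac35\beta$.
\end{lemma}

\begin{proof}
Let $(U,V)$ have density $w(x+y)$ with respect to $\gamma\otimes\gamma$. Both marginals have the density $g(x)=\int w(x+y)d\gamma(y)$, which is a positive polynomial. Put $h=\int g\log g\,d\gamma$ and $v=\nabla g/g$. Gaussian integration by parts shows that $v(x)=\E[V\mid U=x]$. Apply \eqref{lsi} to $y\mapsto w(x+y)$ and integrate in $x$; then apply \eqref{lsi} to $g$. This gives
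\begin{equation}\label{two}
H-h\le\tfrac12I,\qquad h\le\tfrac12\E|v(U)|^2.
\end{equation}
Let $\Delta(x)$ be the relative entropy of the law of $V$ given $U=x$ with respect to the law of $V$. Then
$$
\E\Delta(U)=\E\log\frac{w(U+V)}{g(U)g(V)}=H-2h.
$$
By hypothesis, $\E e^{\ip uV}=e^{|u|^2/2}\,\E w(G+u)\le\exp(\beta+3|u|^2/4)$. The variational formula for relative entropy now yields
$$
\ip u{v(x)}\le\Delta(x)+\beta+\tfrac34|u|^2.
$$
Taking $u=2v(x)/3$, we get $|v(x)|^2\le3(\Delta(x)+\beta)$. The second part of \eqref{two} then gives $h\le\frac32(H-2h+\beta)$, that is, $h\le\frac38(H+\beta)$. Substituting this in the first part of \eqref{two} proves the lemma.
\end{proof}

\begin{lemma}\label{key}
Let $\xi$ be a bounded random vector in $\HH$, let $k\ge1000$ be even, and let $\lambda>0$. Suppose that
$$
\Gamma_{4k}(\xi)\le\lambda\qquad\text{and}\qquad \E\ip\xi u^{2k}\le(\lambda/50)^k\quad\text{for all unit vectors }u.
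$$
Then $\Gamma_k(\xi)\le0.99\,\lambda$.
\end{lemma}

\begin{proof}
By scaling, take $\lambda=1$. By \eqref{tensor}, the hypotheses are preserved under orthogonal projection. By bounded convergence we may therefore assume $\HH=\R^n$. We may also assume $\Gamma_k(\xi)>0$, and we write $\Gamma_k(\xi)=e^{-L}$ with $L\ge0$.

Identify a homogeneous polynomial $R$ of degree $j$ on $\C^n$ with its symmetric tensor, and let $\|R\|$ be the norm of that tensor. Symmetrization is an orthogonal projection, so $\|R_1R_2\|\le\|R_1\|\|R_2\|$. Let $Z$ be a standard complex Gaussian vector, with $\E|Z_i|^2=1$. Distinct monomials in $Z$ are orthogonal and $\E|Z_i|^{2r}=r!$. It follows that
\begin{equation}\label{fock}
\E|R(Z)|^2=j!\,\|R\|^2,\qquad \sum_i\E|\partial_iR(Z)|^2=j\,\E|R(Z)|^2.
\end{equation}

Extend the inner product of $\R^n$ bilinearly to $\C^n$, and define
$$
P(z)=\E\ip\xi z^k,\qquad Q=P^4,\qquad J_r=\E|P(Z)|^{2r}.
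$$
By \eqref{tensor}, $\|P\|^2=\E P(\xi)=e^{-kL}$. By Jensen's inequality,
$$
e^{-4kL}\le\E Q(\xi)=\ip Q{M_{4k}(\xi)}\le\|Q\|.
$$
Together with \eqref{fock} and $\|P^3\|\le\|P\|^3$, this gives
\begin{equation}\label{J}
J_4\ge(4k)!\,e^{-8kL},\qquad J_3\le(3k)!\,e^{-3kL}.
\end{equation}
We apply Lemma \ref{LS} on $\R^{2n}=\C^n$ to $w(x)=|Q(x/2)|^2/J_4$. Here $G/2$ has the law of $Z$. The real gradient of $|Q|^2$ has squared length $4|Q|^2\sum_i|\partial_iQ|^2$, so \eqref{fock} gives $I=4k$.

Next we bound $H$ from below. Let $\widetilde\E$ denote expectation with the weight $|P(Z)|^8/J_4$. Then
$$
H=4\,\widetilde\E\log|P(Z)|^2-\log J_4\ge-4\log\widetilde\E|P(Z)|^{-2}-\log J_4=3\log J_4-4\log J_3.
$$
The bounds $\sqrt{2\pi r}\,(r/e)^r\le r!\le e\sqrt r\,(r/e)^r$ show that, for $k\ge1000$,
$$
3\log(4k)!-4\log(3k)!\ge12k\log\tfrac43-\tfrac12\log k-2\ge3.44\,k.
$$
Hence \eqref{J} yields
\begin{equation}\label{Hlow}
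H\ge(3.44-12L)\,k.
\end{equation}

It remains to find $\beta$. Let $u\in\C^n$. Apply the second hypothesis to the real and imaginary parts of $u$. Minkowski's inequality in $L_k$, followed by Jensen's inequality, gives $\E|\ip\xi u|^{2j}\le(|u|^2/50)^j$ for $0\le j\le k$. Write
$$
P(z+u)=\sum_{j=0}^k\binom kjP_j(z),\qquad P_j(z)=\E\big[\ip\xi u^j\ip\xi z^{k-j}\big].
$$
By the Cauchy--Schwarz inequality, independence, and $\Gamma_{4k}(\xi)\le1$,
$$
\|P_j\|^2=\E\Big[\ip\xi u^j\,\overline{\ip{\xi'}u}^{\,j}\ip\xi{\xi'}^{k-j}\Big]\le\E|\ip\xi u|^{2j}\le(|u|^2/50)^j.
$$
By Vandermonde's identity, the homogeneous part of degree $4k-j$ of $z\mapsto Q(z+u)$ then has norm at most $\binom{4k}j(|u|^2/50)^{j/2}$. Parts of different degrees are orthogonal, so
$$
\E|Q(Z+u)|^2\le(4k)!\sum_{j=0}^{4k}\binom{4k}j50^{-j}\,\frac{|u|^{2j}}{j!}\le(4k)!\,\exp\big(0.08k+|u|^2\big).
$$
Since $\E w(G+2u)=\E|Q(Z+u)|^2/J_4$, we see from \eqref{J} that Lemma \ref{LS} applies with $\beta=(0.08+8L)k$. It gives $H\le(3.248+4.8L)k$. Comparing with \eqref{Hlow}, we find $L\ge0.192/16.8>0.011$. Thus $e^{-L}<0.99$.
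\end{proof}

\subsection{Decomposition}

Fix $\alpha=10^{-3}$ and $m=10^9$. The following claim does not require $X$ and $Y$ to have the same law.

\begin{claim}
There is an absolute constant $C_0$ with the following property. Let $\HH,a,b,D$ be as in Theorem \ref{T2}, and assume that $b\le a$ or $d\ge m$. Let $X,Y$ be independent, with independent copies $X',Y'$, and suppose that
$$
\P(\|X-X'\|\le a)\le q,\qquad\P(\|Y-Y'\|\le a)\le q.
$$
If $k\ge m$ is even and $q\le(2D)^{-C_0k}$, then $\P(\|X-Y\|\le b)\le5e^{-\alpha k}$.
\end{claim}

\begin{proof}
Rescale so that $a=\sqrt2$. Then $b^2\le3$. Put
$$
\sigma_i=2(1-\alpha)^i,\qquad\omega=\tfrac12(\alpha/2)^{2k},
$$
and let $T$ be the first index with $\sigma_T\le1/(20D)$. Then $\sigma_T\ge1/(21D)$, and $T$ is at most an absolute multiple of $\log(2D)$. We can therefore choose $C_0$ so that the hypothesis on $q$ implies
\begin{equation}\label{q1}
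q_1:=q\,(2^{-k}\omega^T)^{-2}\le(\sigma_T/3)^{4k+1}.
\end{equation}

\emph{Step 1: cells.} Let $\mu$ be the law of $X$, and start with $R=\HH$. Suppose that some closed ball $B$ of squared radius $1+\sigma_0=3$ has $\mu(R\cap B)\ge2^{-k}$. Take the largest $i\le T$ for which some closed ball $B$ of squared radius $1+\sigma_i$ satisfies
$$
\mu(R\cap B)\ge2^{-k}\omega^i.
$$
For such a ball, call $S=R\cap B$ a cell of level $i$, and call the center of $B$ its center. Remove $S$ from $R$ and repeat. Each cell has mass at least $2^{-k}\omega^T$, so the process stops. Since $b^2\le3$, conditioning on $Y$ shows that the final remainder $R$ satisfies
\begin{equation}\label{rem}
\P(X\in R,\ \|X-Y\|\le b)\le2^{-k}.
\end{equation}
Decompose the law of $Y$ in the same way.

Fix a cell $S$ with level $i$ and center $z$. Write $\sigma=\sigma_i$, and let $\xi$ have the law of $X-z$ given $X\in S$. Then
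\begin{equation}\label{cell}
\|\xi\|^2\le1+\sigma\le3,\qquad\P(\|\xi-\xi'\|^2\le2)\le q_1.
\end{equation}
If $i<T$, the maximality of $i$ also gives
\begin{equation}\label{stable}
\P\big(\|\xi-x\|^2\le1+(1-\alpha)\sigma\big)\le\omega\qquad\text{for all }x\in\HH.
\end{equation}

\emph{Step 2: estimates valid for every cell.} Let $\varphi=\ip\xi{\xi'}$. By \eqref{cell}, $\varphi\le3$ always, and $\varphi\le\sigma$ outside an event of probability at most $q_1$. For the odd number $r=4k+1$ we have $\E\varphi^r\ge0$ by \eqref{tensor}. Using \eqref{q1}, we get
$$
\E|\varphi|^r\le2\,\E\varphi_+^r\le2(\sigma^r+3^rq_1)\le4\sigma^r.
$$
Since $4^{1/r}\le1+\alpha$, it follows that for every unit vector $u$,
\begin{equation}\label{high}
\Gamma_{4k}(\xi)\le(1+\alpha)\sigma,\qquad\E\ip\xi u^{4k}\le\|M_{4k}(\xi)\|\le(2\sigma)^{2k}.
\end{equation}

Next we use the averaging argument behind the bound of Rankin (1955). Let $\mathcal E=\{\|\xi\|^2\le1-\sigma_T\}$, and let $\mathcal E'$ be the same event for $\xi'$. On $\mathcal E\cap \mathcal E'$ we have $\varphi\le-\sigma_T+1_{\{\|\xi-\xi'\|^2\le2\}}$. Thus
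$$
0\le\|\E(\xi1_{\mathcal E})\|^2\le-\sigma_T\,\P(\mathcal E)^2+q_1.
$$
By \eqref{q1} and $\sigma_T\le1/20$, we conclude that
\begin{equation}\label{inner}
\P(\|\xi\|^2\le1-\sigma_T)\le4^{-k},\qquad\E\|\xi\|^2\ge1/2.
\end{equation}

When $d<\infty$, the argument of Welch (1974) bounds $\sigma$ from below. For $1\le j\le k$, regard $M_{2j}(\xi)$ as a positive operator on the symmetric tensors of order $j$. That space has dimension $\binom{d+j-1}j$, and the trace of the operator is $\E\|\xi\|^{2j}\ge2^{-j}$. Comparing the trace with the Hilbert--Schmidt norm, we obtain
$$
2\sigma\ge\Gamma_{2j}(\xi)\ge\frac12\binom{d+j-1}j^{-1/(2j)}.
$$
Take $j=1$ and $j=m$, and use $\binom{d+m-1}m\le(2ed/m)^m$ for $d\ge m$. This gives
\begin{equation}\label{welch}
\sigma\ge\frac1{4\sqrt d},\qquad\text{and}\qquad\sigma\ge\frac{3000}{\sqrt d}\quad\text{if }d\ge m.
\end{equation}

\emph{Step 3: the gain.} We show that every cell has a number $\rho>0$ such that, for all unit vectors $u$,
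\begin{equation}\label{good}
\Gamma_k(\xi)\le(1-\alpha)\rho,\qquad\P\big(\|\xi\|^2-2\ip\xi u^2\le b^2/2+\rho\big)\le2^{-k}.
\end{equation}

Suppose first that $i<T$, and take $\rho=(1-4\alpha)\sigma$. We have $b^2/2\le1+\alpha\sigma$. This is clear if $b\le a$. Otherwise $m\le d<\infty$ and $b^2/2\le1+3/\sqrt d$, so it follows from \eqref{welch}. Put $t=\sqrt{\alpha\sigma}$. If $\ip\xi u\ge t$, then $\|\xi-tu\|^2\le1+\sigma-t^2=1+(1-\alpha)\sigma$. Applying \eqref{stable} with $x=\pm tu$ and with $x=0$, we get
$$
\P(\ip\xi u^2\ge\alpha\sigma)\le2\omega,\qquad\P\big(\|\xi\|^2\le1+(1-\alpha)\sigma\big)\le\omega.
$$
Outside these two events, $\|\xi\|^2-2\ip\xi u^2>1+(1-3\alpha)\sigma\ge b^2/2+\rho$. As $3\omega\le2^{-k}$, the second part of \eqref{good} holds. Moreover, by \eqref{high} and the Cauchy--Schwarz inequality,
$$
\E\ip\xi u^{2k}\le(\alpha\sigma)^k+(2\omega)^{1/2}(2\sigma)^k=2(\alpha\sigma)^k\le(\sigma/50)^k.
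$$
Lemma \ref{key} with $\lambda=(1+\alpha)\sigma$ now gives $\Gamma_k(\xi)\le0.99(1+\alpha)\sigma\le(1-\alpha)\rho$.

Suppose next that $i=T$, and take $\rho=4\sigma$. The first part of \eqref{good} follows from \eqref{high}. If $d<\infty$, then \eqref{welch} and $\sigma\le1/(20D)$ imply $d\ge25D^2$. So $D<d$ whether or not $d$ is finite. By the definition of $D$, this forces $b/a=1-1/D$, and hence $b^2/2\le1-1/D\le1-20\sigma$. By \eqref{high} and Markov's inequality, $\P(\ip\xi u^2>4\sigma)\le4^{-k}$. Combining this with \eqref{inner}, we have
$$
\|\xi\|^2-2\ip\xi u^2>1-9\sigma\ge b^2/2+\rho
$$
outside an event of probability at most $2\cdot4^{-k}\le2^{-k}$. This proves \eqref{good}.

\emph{Step 4: two cells.} Condition each of $X,Y$ to lie in one of its cells. Then $X=z_1+\xi$ and $Y=z_2+\zeta$, where $\xi,\zeta$ are independent and satisfy \eqref{good} with numbers $\rho_1,\rho_2$. Choose a unit vector $u$ of which $z_1-z_2$ is a multiple. Projecting onto $u^\perp$ gives
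\begin{align*}
\|X-Y\|^2&\ge\|\xi-\zeta\|^2-\ip{\xi-\zeta}u^2\\
&\ge\big(\|\xi\|^2-2\ip\xi u^2\big)+\big(\|\zeta\|^2-2\ip\zeta u^2\big)-2\ip\xi\zeta.
\end{align*}
So, outside the two exceptional events in \eqref{good}, $\|X-Y\|\le b$ implies $\ip\xi\zeta>(\rho_1+\rho_2)/2\ge\sqrt{\rho_1\rho_2}$. On the other hand, \eqref{tensor} and \eqref{good} give
$$
\E\ip\xi\zeta^k\le\big(\Gamma_k(\xi)\Gamma_k(\zeta)\big)^{k/2}\le(1-\alpha)^k(\rho_1\rho_2)^{k/2}.
$$
Since $k$ is even, Markov's inequality bounds the conditional probability of $\|X-Y\|\le b$ by $2\cdot2^{-k}+(1-\alpha)^k$. Average over all pairs of cells, and add \eqref{rem} for both remainders. The result is
$$
\P(\|X-Y\|\le b)\le4\cdot2^{-k}+(1-\alpha)^k\le5e^{-\alpha k},
$$
as claimed.
\end{proof}

\begin{proof}[Proof of \eqref{main} and of Corollary \ref{C2}]
Let $X,Y$ and $0<q\le1$ be as in the Claim, and put $t=\log(1/q)/(C_0\log(2D))$. If $t\ge m+2$, apply the Claim with the even integer $k\in(t-2,t]$. Otherwise use the trivial bound $1$. In both cases,
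$$
\P(\|X-Y\|\le b)\le C_1e^{-\alpha t},\qquad C_1=5e^{\alpha(m+2)}.
$$
A probability does not decrease when it is raised to the power $\log2/\log C_1<1$. Hence
\begin{equation}\label{twosample}
\P(\|X-Y\|\le b)\le2\,q^{c/\log(2D)}
\end{equation}
with an absolute $c>0$. Applying this to $(X,Y)$ and to $(X,-Y)$ proves \eqref{main} when $b\le a$ or $d\ge m$.

In the remaining case, $a<b\le2a$ and $d<m$. By comparison of volumes, a ball of radius $b$ contains at most $5^d$ points at mutual distances greater than $a$. Theorem \ref{T1} with $s=1$ gives
$$
\P(\|X\pm Y\|\le b)\le(5^m+1)\,\P(\|X-Y\|\le a).
$$
Taking a small power as above, and decreasing $c$ if necessary, we obtain \eqref{main}.

For Corollary \ref{C2}, recall the theorem of Schoenberg (1938): for $1\le p\le2$ there is a map $\Phi$ from $L_p[0,1]$, and hence from $\ell_p$, into $\ell_2$ with $\|\Phi(x)-\Phi(y)\|=\|x-y\|^{p/2}$. Note that $(1-\epsilon)^{p/2}\le1-\epsilon/2$. The corollary follows by applying \eqref{twosample} to $\Phi(X)$ and $\Phi(-Y)$, with radii $a^{p/2}$ and $(1-\epsilon/2)a^{p/2}$, for which $D=2/\epsilon$.
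\end{proof}

\subsection{Examples}

We first prove the last assertion of Theorem \ref{T2}, using the configuration of Karthik and Manurangsi (2018). Let $D\ge4$, and choose a prime $\ell$ with $\sqrt D/2\le\ell\le\sqrt D$. Then $\R^{\ell^2}$ embeds in $\HH$. Since $b/a\ge1-1/D$, we also have
\begin{equation}\label{ratio}
b^2/a^2>1-2/D\ge1-1/\ell.
\end{equation}
For a polynomial $f$ over $\mathbb F_\ell$, let $x_f\in\{0,1\}^{\mathbb F_\ell\times\mathbb F_\ell}$ be the indicator of its graph. For $1\le k<\ell$, put
$$
A=\{x_f:\deg f<k\},\qquad B=\{-x_g:g\text{ is monic of degree }k\}.
$$
Each set has $\ell^k$ points, with squared mutual distances at least $2(\ell-k+1)$. If $g-f$ has $k$ distinct roots, then $\|x_f-x_g\|^2=2(\ell-k)$. This happens for a proportion $\binom\ell k\ell^{-k}\ge k^{-k}$ of the pairs $(f,g)$. Rescale so that these pairs are at distance $b$. By \eqref{ratio}, all distances within $A$ and within $B$ then exceed $a$. By \eqref{double}, there are i.i.d. $X,Y$ with
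\begin{equation}\label{ex}
\P(\|X+Y\|\le b)\ge\tfrac12k^{-k},\qquad\P(\|X-Y\|\le a)=\tfrac12\ell^{-k}.
\end{equation}
Suppose that $\P(\|X+Y\|\le b)\le C\cdot\P(\|X-Y\|\le a)^\theta$ for all distributions, where $\theta>0$.

\begin{enumerate}
\item If $C=2$, take $k=1$ in \eqref{ex}. Then $1/2\le2D^{-\theta/2}$, so $\theta\le\log16/\log D<3/\log D$. This completes the proof of Theorem \ref{T2}.

\item If $C=D^r$ with $r$ fixed and $D$ large, take $k=\lceil\log D\rceil$. Then $\theta\le(\log k+r+1)/\log\ell$. So a polynomial prefactor can improve the order of the exponent by at most a factor $\log\log D$. We do not determine the best exponent in infinite dimension when $C$ may depend arbitrarily on $D$.
\end{enumerate}

Finally, we justify the statements about \eqref{lin} in the introduction. Let $K$ be bounded, and let $B\subseteq F$ be a $K$-separated set of $n$ points. For $\|z\|$ large, put mass $1/(1+\sqrt n)$ at $z$ and spread the remaining mass uniformly on $B-z$. Then
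$$
\P(X+Y\in F)\ge\frac{2\sqrt n}{(1+\sqrt n)^2}=\sqrt n\cdot\P(X-Y\in K).
$$
Hence every admissible constant satisfies $C_+(F,K)\ge N_1(F,K)^{1/2}$. When $F=K$ is the Euclidean unit ball of $\R^d$, a random choice of points from $\{\pm d^{-1/2}\}^d$ shows that $N_1(F,K)$ is exponential in $d$. For balls with $b>a/\sqrt2$ in an infinite dimensional Hilbert space, an orthogonal sequence of vectors of length $b$ shows that $N_1(F,K)=\infty$.

\begin{thebibliography}{99}

\bibitem{Alon} Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. \textbf{18}, 3--15 (2009)

\bibitem{AS} Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)

\bibitem{AY} Alon, N., Yuster, R.: The 123 theorem and its extensions. J. Combin. Theory Ser. A \textbf{72}, 322--331 (1995)

\bibitem{BDS} Brigati, G., Dolbeault, J., Simonov, N.: Stability for the logarithmic Sobolev inequality. arXiv:2303.12926 (2023)

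\bibitem{DKL} David, R., Karthik C.S., Laekhanukit, B.: On the complexity of closest pair via polar-pair of point-sets. arXiv:1608.03245 (2016)

\bibitem{DLL} Dong, Z., Li, J., Li, W.V.: A note on distribution free symmetrization inequalities. J. Theoret. Probab. \textbf{28} (2015). arXiv:1401.1243

\bibitem{ELS} Eldan, R., Lehec, J., Shenfeld, Y.: Stability of the logarithmic Sobolev inequality via the F\"ollmer process. Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56}, 2253--2269 (2020)

\bibitem{FIL} Fathi, M., Indrei, E., Ledoux, M.: Quantitative logarithmic Sobolev inequalities and stability estimates. arXiv:1410.6922 (2014)

\bibitem{FM} Frankl, P., Maehara, H.: On the contact dimensions of graphs. Discrete Comput. Geom. \textbf{3}, 89--96 (1988)

\bibitem{Gross} Gross, L.: Logarithmic Sobolev inequalities. Amer. J. Math. \textbf{97}, 1061--1083 (1975)

\bibitem{KM} Karthik C.S., Manurangsi, P.: On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. arXiv:1812.00901 (2018)

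\bibitem{KST} K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P.: On a problem of K. Zarankiewicz. Colloq. Math. \textbf{3}, 50--57 (1954)

\bibitem{LM} Li, J., Madiman, M.: A combinatorial approach to small ball inequalities for sums and differences. Combin. Probab. Comput. \textbf{28} (2019). arXiv:1601.03927

\bibitem{NO} Naor, A., Oleszkiewicz, K.: Moments of the distance between independent random vectors. arXiv:1905.01274 (2019)

\bibitem{Rankin} Rankin, R.A.: The closest packing of spherical caps in $n$ dimensions. Proc. Glasgow Math. Assoc. \textbf{2}, 139--144 (1955)

\bibitem{Sch} Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. \textbf{44}, 522--536 (1938)

\bibitem{SW} Siegmund-Schultze, R., von Weizs\"acker, H.: Level crossing probabilities I: one-dimensional random walks and symmetrization. Adv. Math. \textbf{208}, 672--679 (2007)

\bibitem{Welch} Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inform. Theory \textbf{20}, 397--399 (1974)

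\end{thebibliography}

\end{document}
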